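# A short proof of the tradeoff between average queue length and average service cost for single server queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a single server queue whose average service cost must be within $V$ of the least cost compatible with stability. The queue is either a state dependent M/M/1 queue, or a slotted queue with bounded IID arrivals of positive variance and finite-state IID fading. Costs are convex. Sukumaran (arXiv:1503.06382) classified the growth of the minimum average queue length as $V\downarrow0$ over monotone policies, according to the shape of the minimum cost curve at the arrival rate. We give a short proof of this classification. The orders are: bounded inside the first linear piece; $\Theta(\log(1/V))$ inside a later piece, provided arrivals can fall below its left end; $\Theta(1/V)$ at a corner between two pieces; and $\Theta(1/\sqrt V)$ where the second derivative is positive. All three diverging lower bounds are instances of one inequality, which does not use monotonicity. In the last case our upper bound also removes a logarithmic factor from the original one.

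## 1 Introduction

In this paper we study how long a queue must be, on average, if it is served at nearly the least possible cost. A standard example is a fading link on which the transmitter saves power by delaying packets.

The central result of the thesis [1] is a classification of this tradeoff into four cases. It is obtained for the M/M/1 queue in Chapters 2 and 3, and for slotted queues without and with fading in Chapters 4 and 5. Our aim is to prove it for all these models at once, by a shorter argument.

### 1.1 Methodology

The lower bounds in [1] are obtained by estimating the stationary distribution of the queue length $Q$ by induction over its levels, and then locating its median. Different estimates are needed for different cases and state spaces, and they use monotonicity of the policy.

We do not estimate the distribution. Instead we weight it by $e^{-\theta Q}$, which favours short queues. Stationarity forces the weighted mean service rate to be at most an explicit number $\alpha(\theta)$ smaller than the arrival rate. Let $D$ be the gap between the cost curve and its supporting line at the arrival rate. Jensen's inequality then gives
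$$
V\ \ge\ D(\alpha(\theta))\,e^{-\theta\,\mathbb EQ}\qquad\text{for every }\theta>0 .
$$
The three growth rates correspond to three choices of $\theta$. The upper bounds come from two policies and one lemma on their drift.

### 1.2 System model

Throughout, the arrival rate $\lambda$ satisfies $0<\lambda<S_{max}<\infty$.

**Discrete time models.** The queue length evolves as
$$
Q[m+1]=Q[m]-S[m+1]+A[m+1],\qquad 0\le S[m+1]\le\min(Q[m],S_{max}).
$$
The arrivals $A[m]\in[0,A_{max}]$ are IID with mean $\lambda$ and variance $\sigma^2>0$. We write $A_{min}$ for their essential infimum. The fade states $H[m]$ are IID and independent of the arrivals, and they take finitely many values, each with positive probability.

The batch size $S[m]$ is chosen, possibly at random, after $H[m]$ is seen and before $A[m]$ is seen. It costs $P(H[m],S[m])$, where $P(h,\cdot)$ is convex and non-decreasing and $P(h,0)=0$. Following [1], there are two versions.

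- **I-model.** Queue lengths and batch sizes are integers, $A_{max}>S_{max}$, and each of $0,\dots,A_{max}$ is a possible value of $A[m]$.
- **R-model.** Queue lengths and batch sizes are real, and $P(h,\cdot)$ is continuous.

The minimum cost of serving at mean rate $s\in[0,S_{max}]$ is
$$
c(s)=\min\{\mathbb E P(H,S):\ \mathbb ES=s\},\tag{1}
$$
where the minimum is over conditional laws of the batch size $S$ given $H$. The function $c$ is continuous, convex and non-decreasing, with $c(0)=0$. In the I-model (1) is a finite linear program, so $c$ is piecewise linear.

**M/M/1 model.** The queue is a birth-death process with birth rate $\lambda$ and death rate $\mu(q)\in\mathcal X$, where $\mu(0)=0$. The set $\mathcal X$ is either $[0,S_{max}]$ or a finite subset of it containing both endpoints. Cost accrues at rate $c(\mu(q))$, where $c$ is continuous, convex and increasing, with $c(0)=0$. If $\mathcal X$ is finite, $c$ is interpolated linearly. For this model we put $A_{min}=0$ and $\sigma^2=2\lambda$, and choose the time unit so that $\lambda+S_{max}\le1$.

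### 1.3 Related work

Berry and Gallager [2] proved the $\Omega(1/\sqrt V)$ bound for strictly convex costs. They combined a drift estimate at a most likely queue length with the supporting line of $c$, which we also use. Neely [3] extended the bound to several users and gave upper bounds of orders $\log(1/V)/\sqrt V$, $\log(1/V)$ and $1/V$. In [4] he obtained a logarithmic lower bound under packet dropping from runs of slots with few arrivals. The thesis [1] and the papers [5, 6] supplied the lower bounds for piecewise linear costs and monotone policies.

The closest recent work is that of Qu and Varma [7], on the M/M/1 queue with controlled arrivals. They obtain the orders $\log(1/V)$ and $1/\sqrt V$ without monotonicity. Their square-root lower bound reads the regret as an $f$-divergence between the stationary law and its shift, passes to total variation, and then bounds each stationary probability. It relies on the birth-death structure, which queues with batch arrivals do not have.

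Our tools are standard. Steady-state drift identities for quadratic and exponential test functions are developed in [8] and [9]. In discrete time, $\alpha(\theta)$ is the effective bandwidth [10] at a negative argument. The threshold policy and its analysis by an exponential test function follow [1, 2, 3]. A drift correction of order $1/q$ is used in [7] to avoid the logarithmic factor for birth-death queues, and testing such a drift with a logarithm goes back to Lamperti [11]. What we add is the inequality of Lemma 3.1, which we have not found in earlier work, and a common treatment of the three models.

### 1.4 Overview

Section 2 defines the problem and the four cases. Section 3 proves the lower bounds. Section 4 proves the upper bounds and concludes with the main result, Theorem 4.3, which is summarized in the table below. Section 5 applies the method to related problems from [1]. A routine stability check is in Appendix A.

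| Case (see Section 2) | Position of $\lambda$ on the curve $c$ | Minimum average queue length |
|---|---|---|
| 1 | inside the first linear piece | $O(1)$ |
| 2 | inside a later piece, whose left end exceeds $A_{min}$ | $\Theta(\log(1/V))$ |
| 3 | at a corner, followed by a linear piece | $\Theta(1/V)$ |
| 4 | at a point where $c''>0$ | $\Theta(1/\sqrt V)$ |

## 2 Problem formulation

A policy is *stationary* if its decision depends only on the current queue length and fade state. Let $\bar s(q)$ be its mean batch size at queue length $q$. In the M/M/1 model, $\bar s(q)=\mu(q)$. As in [1], a stationary policy is *admissible* if:

- **G1.** The queue length process is irreducible, aperiodic and positive Harris recurrent, with finite stationary mean.
- **G2.** The function $\bar s(q)$ is non-decreasing.

We write $\overline Q$ and $\overline C$ for the stationary mean queue length and cost. The problem TRADEOFF is to determine, as $V\downarrow0$,
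$$
Q^*(V)=\inf\{\overline Q:\ \text{the policy is admissible and }\overline C\le c(\lambda)+V\}.
$$

Let $\beta\ge0$ be the right derivative of $c$ at $\lambda$, and put
$$
D(s)=c(s)-c(\lambda)-\beta(s-\lambda).
$$
The function $D$ is convex and non-negative, and it vanishes on an interval $[s_l,s_u]$ containing $\lambda$. In particular, it is non-increasing on $[0,\lambda]$. The four cases are as follows.

- **Case 1.** $0=s_l<\lambda<s_u$.
- **Case 2.** $A_{min}<s_l<\lambda<s_u$.
- **Case 3.** $s_l=\lambda<s_u$, and the left derivative of $c$ at $\lambda$ is less than $\beta$.
- **Case 4.** $c''(\lambda)$ exists and is positive.

Cases 1–3 exhaust the I-model and the M/M/1 model with piecewise linear cost, since $A_{min}=0$ there. Case 4 is the strictly convex case of [1], which makes the same assumption on the second derivative.

In the R-model the condition $A_{min}<s_l$ cannot be dropped from Case 2. If there is no fading and $A_{min}\ge s_l$, then serving $\min(q,s_u)$ costs exactly $c(\lambda)$.

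## 3 Asymptotic lower bounds

For $\theta>0$ define
$$
\alpha(\theta)=-\frac1\theta\log\mathbb E e^{-\theta A[1]}\quad\text{(discrete time)},\qquad
\alpha(\theta)=\lambda e^{-\theta}\quad\text{(M/M/1)}.
$$
In both settings $0<\alpha(\theta)<\lambda$, and
$$
\alpha(\theta)=\lambda-\tfrac12\sigma^2\theta+O(\theta^2)\ \ \text{as }\theta\downarrow0,\qquad
\alpha(\theta)\to A_{min}\ \ \text{as }\theta\to\infty.\tag{2}
$$

**Lemma 3.1.** For every stationary policy satisfying G1 and every $\theta>0$,
$$
\overline C-c(\lambda)\ \ge\ D(\alpha(\theta))\,e^{-\theta\overline Q}.\tag{3}
$$

*Proof.* Let $Q$ have the stationary law $\pi$. Write $\bar s=\bar s(Q)$, $W=e^{-\theta Q}$ and $\alpha=\alpha(\theta)$. The conditional mean cost given $Q$ is at least $c(\bar s)$, and stationarity gives $\mathbb E\bar s=\lambda$. Hence $\overline C-c(\lambda)\ge\mathbb E D(\bar s)$.

We claim that
$$
x:=\frac{\mathbb E[W\bar s]}{\mathbb EW}\le\alpha.\tag{4}
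$$
In the M/M/1 model the balance equations $\pi(q+1)\mu(q+1)=\lambda\pi(q)$ give (4) with equality. In discrete time, $Q-S+A$ has the same law as $Q$, and $A$ is independent of $(Q,S)$. Therefore
$$
\mathbb EW=\mathbb E\big[We^{\theta(S-\alpha)}\big]\ \ge\ \mathbb EW+\theta\,\mathbb E[W(\bar s-\alpha)],
$$
which is (4).

Since $W\le1$ and $D\ge0$,
$$
\mathbb ED(\bar s)\ \ge\ \mathbb E[W D(\bar s)]\ \ge\ \mathbb EW\cdot D(x)\ \ge\ e^{-\theta\overline Q}D(\alpha).
$$
The second step is Jensen's inequality for the law weighted by $W$. The third uses Jensen's inequality for the exponential, together with $x\le\alpha<\lambda$. ∎

**Corollary 3.2.** As $V\downarrow0$, $Q^*(V)$ is $\Omega(\log(1/V))$ in Case 2, $\Omega(1/V)$ in Case 3, and $\Omega(1/\sqrt V)$ in Case 4.

*Proof.* By (3), whenever $D(\alpha(\theta))>0$,
$$
Q^*(V)\ge\frac1\theta\log\frac{D(\alpha(\theta))}{V}.
$$
In Case 2, (2) provides a fixed $\theta$ with $\alpha(\theta)<s_l$, and then $D(\alpha(\theta))>0$.

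In Case 3, (2) gives $D(\alpha(\theta))\ge\kappa\theta$ for some $\kappa>0$ and all small $\theta$. Take $\theta=eV/\kappa$.

In Case 4, (2) gives $D(\alpha(\theta))\ge\kappa\theta^2$ for some $\kappa>0$ and all small $\theta$. Take $\theta=\sqrt{eV/\kappa}$. ∎

**Remark 3.3.** Property G2 was not used. The right side of (3) is convex in $\overline Q$, so (3) also holds for time-shared mixtures of policies.

In discrete time, (3) even holds for every causal policy with $\overline Q<\infty$, where $\overline Q$ and $\overline C$ are now upper limits of expected time averages from a fixed initial state. To see this, pick one of the first $M$ slots uniformly at random. Let $Q$ be the queue length at its start, and let $\bar s$ be the conditional mean of its batch size given its index and the past. Telescoping replaces the two stationarity identities by
$$
\mathbb E\bar s=\lambda+\frac{Q[0]-\mathbb EQ[M]}{M},\qquad
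\mathbb E\big[We^{\theta(S-\alpha)}\big]\le\mathbb EW+\frac1M .
$$
As $\overline Q<\infty$, the sequence $\mathbb EQ[M]$ has a bounded subsequence. Along it, $\mathbb E\bar s\to\lambda$ and $\mathbb EW\ge e^{-\theta\overline Q}-o(1)$, so $x\le\alpha+o(1)$. The rest of the proof is unchanged.

## 4 Asymptotic behaviour of the tradeoff curve

Put $B=\max(A_{max},S_{max})$ in discrete time and $B=1$ in the M/M/1 model. A *rate function* is a non-decreasing function $r$ with values in $(A_{min},S_{max}]$ that is constant on $[0,B]$ and exceeds $\lambda$ somewhere. In the M/M/1 model its values must also lie in $\mathcal X$.

A rate function defines a policy $\gamma_r$. In discrete time, at queue length $q$, draw a batch size $T$ from a minimizer of (1) for $s=r(q)$, and serve $\min(q,T)$. In the M/M/1 model, use $\mu(q)=r(q)$ for $q\ge1$.

We uniformize the M/M/1 queue, which preserves its stationary law. Thus, at queue length $q$, the pair $(T,A)$ equals $(1,0)$ with probability $r(q)$, equals $(0,1)$ with probability $\lambda$, and equals $(0,0)$ otherwise. In every model, one step of the chain now has the form
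$$
Q'=(Q-T)^++A,\qquad 0\le T,A\le B,\qquad \mathbb E[T\mid Q]=r(Q),\qquad \mathbb E[A\mid Q]=\lambda .
$$

**Lemma 4.1.** The policy $\gamma_r$ is admissible, and in steady state
$$
\overline C-c(\lambda)\le\mathbb ED(r(Q))+\beta\,\mathbb E[r(Q)-\lambda],\qquad
\mathbb E[r(Q)-\lambda]\le B\Pr\{Q<B\},\tag{5}
$$
$$
\mathbb E[Q(r(Q)-\lambda)]\le B^2.\tag{6}
$$
Moreover, let $g:[-B,\infty)\to[0,\infty)$ be bounded, with Lipschitz constant at most $L(q)$ on $[q-B,q+B]$. Then
$$
\mathbb E[g(Q)(\lambda-r(Q))]\le\tfrac12B^2\,\mathbb EL(Q).\tag{7}
$$

*Proof.* From $Q'^2\le(Q-T)^2+2QA+A^2$ we get
$$
\mathbb E[Q'^2-Q^2\mid Q=q]\le 2B^2-2q(r(q)-\lambda).\tag{8}
$$
Admissibility and (6) follow from (8) by the standard drift criteria; see Appendix A.

Serving less than $T$ does not increase the cost, so $\overline C\le\mathbb Ec(r(Q))$. Also, $\mathbb EQ'=\mathbb EQ$ gives $\mathbb E[r(Q)-\lambda]=\mathbb E(T-Q)^+$. These two facts give (5).

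Let $f$ be an antiderivative of $g$. It is non-decreasing, and $f(Q)$ is integrable. Since $|A-T|\le B$,
$$
f(Q')\ \ge\ f(Q+A-T)\ \ge\ f(Q)+g(Q)(A-T)-\tfrac12B^2L(Q).
$$
Taking expectations gives (7). ∎

**Lemma 4.2.** In Case 1, $Q^*(0)<\infty$. As $V\downarrow0$, $Q^*(V)$ is $O(\log(1/V))$ in Case 2, $O(1/V)$ in Case 3, and $O(1/\sqrt V)$ in Case 4.

*Proof.* **Case 1.** Take $r\equiv s_u$. By (6), $\overline Q\le B^2/(s_u-\lambda)$. We have $c(s)\ge\beta s$, with equality on $[0,s_u]$. In the M/M/1 model this gives $\overline C=\beta\lambda=c(\lambda)$.

In discrete time, apply $c(s)\ge\beta s$ to a rule that serves in only one fade state. This gives $P(h,s)\ge\beta s$ for all $h$ and $s$. Since $\mathbb EP(H,T)=\beta\,\mathbb ET$, we must have $P(H,T)=\beta T$ almost surely. By convexity, $P(H,S)\le\beta S$ for $S\le T$. Hence $\overline C\le\beta\lambda=c(\lambda)$.

**Cases 2 and 3.** For $N\ge B$, let $r(q)=s_l$ if $q\le N$ and $r(q)=s_u$ if $q>N$. Then $D(r(q))=0$ for all $q$, and (6) gives
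$$
(s_u-\lambda)\overline Q\le B^2+BN .
$$
So $\overline Q=O(N)$, and it remains to bound the cost.

In Case 3, $r(q)-\lambda$ is zero for $q\le N$ and positive for $q>N$. Thus (6) gives $\mathbb E[r(Q)-\lambda]\le B^2/N$. By (5), the choice $N=\beta B^2/V$ meets the cost constraint.

In Case 2, put $\delta=\lambda-s_l$ and fix $\theta>0$ with $B^2\theta e^{\theta B}\le\delta$. Applying (7) to $g(q)=e^{-\theta q}$ gives
$$
\delta\,\mathbb Ee^{-\theta Q}-Be^{-\theta N}\le\tfrac12\delta\,\mathbb Ee^{-\theta Q}.
$$
Therefore $\Pr\{Q<B\}\le e^{\theta B}\,\mathbb Ee^{-\theta Q}=O(e^{-\theta N})$. By (5), some $N=O(\log(1/V))$ meets the cost constraint.

**Case 4.** Fix $N>3B^2/(\lambda-A_{min})$, so that $N>3B$. For $0<\epsilon\le S_{max}-\lambda$, put
$$
g(q)=\frac1{\max(q,N)},\qquad r(q)=\lambda+\epsilon-3B^2g(q).
$$
This is a rate function. Since $qg(q)\le1$, (6) gives $\overline Q\le4B^2/\epsilon$.

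On $[q-B,q+B]$ we have $|g'|\le g^2\le4g(q)^2$ almost everywhere. So (7) gives
$$
3B^2\,\mathbb Eg(Q)^2-\epsilon\,\mathbb Eg(Q)\le2B^2\,\mathbb Eg(Q)^2 .
$$
By the Cauchy–Schwarz inequality, $\mathbb E[g(Q)^2]\le\epsilon^2/B^4$. Consequently
$$
\mathbb E\big[(r(Q)-\lambda)^2\big]\le10\epsilon^2,\qquad \Pr\{Q<B\}\le N^2\epsilon^2/B^4 .
$$
As $D$ is bounded and $c''(\lambda)$ exists, $D(s)$ is at most a constant times $(s-\lambda)^2$ on $[0,S_{max}]$. Now (5) gives $\overline C-c(\lambda)=O(\epsilon^2)$. Take $\epsilon$ to be a small constant multiple of $\sqrt V$. ∎

Corollary 3.2 and Lemma 4.2 together prove the main result.

**Theorem 4.3.** Consider the I-model, the R-model or the M/M/1 model of Section 1.2, with the cases defined in Section 2. As $V\downarrow0$, $Q^*(V)$ increases to a finite limit in Case 1, and
$$
Q^*(V)=\begin{cases}\Theta(\log(1/V))&\text{in Case 2},\\ \Theta(1/V)&\text{in Case 3},\\ \Theta(1/\sqrt V)&\text{in Case 4}.\end{cases}
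$$
The lower bounds remain true without G2. In discrete time they hold for all causal policies.

**Remark 4.4.** The two-sided estimates in [1] are stated along particular sequences of values of $V$, whereas Theorem 4.3 holds for all small $V$. In Case 4 the upper bound proved in [1] is $O(\log(1/V)/\sqrt V)$. In Case 1 with several fade states, [1] gives only numerical evidence.

## 5 Related tradeoff problems

Theorem 4.3 does not depend on this section.

### 5.1 The approach to the limit in Case 1

The next result is proved in [1] for finite $\mathcal X$. The proof below also covers intervals.

**Proposition 5.1.** In Case 1 of the M/M/1 model, with $c$ piecewise linear and $s_u<S_{max}$,
$$
Q^*(V)=\frac{\lambda}{s_u-\lambda}-\Theta\big(V\log(1/V)\big).
$$

*Proof.* Here $\overline C-c(\lambda)=\mathbb ED(\mu(Q))$, and $D(s)\ge\kappa(s-s_u)^+$ for some $\kappa>0$.

Replace $\mu(q)$ by $\max(\mu(q),s_u)$ for $q\ge1$. No ratio $\pi(q+1)/\pi(q)$ increases, so $Q$ becomes stochastically smaller. The non-decreasing function $D(\mu(q))$ is unchanged, so neither $\overline Q$ nor $\overline C$ increases. We may therefore assume that $\mu(q)\ge s_u$ for $q\ge1$. Then $\Pr\{Q\ge n\}\le\rho^n$, where $\rho=\lambda/s_u$.

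The balance equations give $\mathbb E[Q\mu(Q)]=\lambda(\overline Q+1)$, that is,
$$
(s_u-\lambda)\overline Q=\lambda-J,\qquad J=\mathbb E[Q(\mu(Q)-s_u)^+].
$$
Splitting at an integer $N\ge1$ gives $J\le NV/\kappa+O(N\rho^N)$. This is $O(V\log(1/V))$ for $N=\lceil\log_\rho V\rceil$.

Conversely, use rate $s_u$ on $\{1,\dots,N\}$ and rate $S_{max}$ above $N$. Then $p=\Pr\{Q>N\}=\Theta(\rho^N)$, the excess cost is $D(S_{max})p$, and $J\ge N(S_{max}-s_u)p$. The least $N$ that meets the cost constraint gives $J=\Omega(V\log(1/V))$. ∎

### 5.2 Queueing models with admission control

In discrete time, let batches $R[m]$ be offered, with the law previously assigned to $A[m]$. Any amount $A[m]\le R[m]$ may be admitted, and $S[m]$ is chosen before $R[m]$ is seen. Put $\lambda_0=0$ in this setting. In the M/M/1 model, let $\mathcal X=[0,S_{max}]$, and let the policy also choose a non-increasing arrival rate $a(q)\in[\lambda_0,\lambda]$. As in [1], irreducibility is relaxed to the existence of a single recurrent class.

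Fix a target throughput $\nu$ with $\lambda_0<\nu<\min(\lambda,S_{max})$. Define $\beta$, $D$ and $s_l$ with $\nu$ in place of $\lambda$.

**Proposition 5.2.** Suppose $s_l>A_{min}$. Over admissible policies with throughput at least $\nu$ and $\overline C\le c(\nu)+V$, the infimum of $\overline Q$ is $\Theta(\log(1/V))$.

*Proof.* Since $\mathbb E\bar s\ge\nu$ and $\beta\ge0$, we still have $\mathbb ED(\bar s)\le V$. Define $\alpha$ from the offered traffic. Rejecting arrivals only increases $e^{-\theta Q'}$, so (4) persists in discrete time. In the M/M/1 model, $\mathbb E[W\mu(Q)]=e^{-\theta}\,\mathbb E[Wa(Q)]\le\alpha\,\mathbb EW$. Taking $\theta$ with $\alpha(\theta)<s_l$, the last display in the proof of Lemma 3.1 gives the lower bound.

For the upper bound, use the constant rate $r=\nu+\epsilon$. Admit everything when $q\le N$, and admit at rate $\lambda_0$ when $q>N$, where $N\ge B$. The proofs of admissibility, (6) and (7) go through with the mean admitted rate $a(Q)$ in place of $\lambda$.

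The computation of Case 2, with $\delta=\lambda-r$, gives $\overline Q=O(N)$ and $\Pr\{Q<B\}=O(e^{-\theta N})$, uniformly for small $\epsilon$. The throughput is $r-\mathbb E(T-Q)^+\ge\nu+\epsilon-B\Pr\{Q<B\}$, which is at least $\nu$ for some $N=O(\log(1/\epsilon))$. The cost is at most $c(\nu+\epsilon)=c(\nu)+O(\epsilon)$. Take $\epsilon$ to be a small constant multiple of $V$. ∎

**Remark 5.3.** For the M/M/1 model, [1, Section 3.3.2] also asserts the order $\log(1/V)$ under the constraint $\mathbb Eu(a(Q))\ge u(\nu)$, with $u$ increasing and strictly concave. The upper bound in that assertion fails when $c''(\nu)>0>u''(\nu)$. Indeed, put
$$
G(a)=\frac{\beta}{u'(\nu)}\big(u(\nu)+u'(\nu)(a-\nu)-u(a)\big).
$$
The two constraints and $\mathbb E\mu(Q)=\mathbb Ea(Q)$ give $\mathbb ED(\mu(Q))+\mathbb EG(a(Q))\le V$.

If $y$ is the $W$-weighted mean of $a(Q)$, then that of $\mu(Q)$ is $e^{-\theta}y$. Either $y\ge\nu e^{\theta/2}$ or $e^{-\theta}y\le\nu e^{-\theta/2}$. As in Lemma 3.1, for small $\theta$ and some $\kappa>0$,
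$$
V\ \ge\ e^{-\theta\overline Q}\min\{G(\nu e^{\theta/2}),\,D(\nu e^{-\theta/2})\}\ \ge\ \kappa\theta^2e^{-\theta\overline Q}.
$$
Hence $\overline Q=\Omega(1/\sqrt V)$. For linear $u$ the assertion is correct and is contained in Proposition 5.2.

### 5.3 Single hop networks

Suppose that several slotted queues, each with arrivals as in Section 1.2, share a joint cost. Define $c$ by (1) on vectors of rates, and let $D$ be its gap above a supporting hyperplane at the arrival rate vector $\boldsymbol\lambda$. The function $D_n(x)=\inf\{D(\mathbf s):s_n=x\}$ is convex and non-negative, and it vanishes at $\lambda_n$.

For a stationary policy satisfying G1 and the cost constraint, the proof of Lemma 3.1 with $W=e^{-\theta Q_n}$ gives
$$
V\ge D_n(\alpha_n(\theta))\,e^{-\theta\overline Q_n}.
$$
If $c$ has a positive definite Hessian at $\boldsymbol\lambda$, then $D(\mathbf s)\ge\kappa|\mathbf s-\boldsymbol\lambda|^2$, so every queue has mean length $\Omega(1/\sqrt V)$. If $c$ is polyhedral with a vertex at $\boldsymbol\lambda$, the hyperplane can be chosen so that $D(\mathbf s)\ge\kappa|\mathbf s-\boldsymbol\lambda|$. Every queue then has mean length $\Omega(1/V)$.

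## 6 Conclusions

The lower bounds in the classification of [1] all come from inequality (3). The arrival process enters it only through $\alpha$, and the cost only through $D$. The orders $\log(1/V)$, $1/V$ and $1/\sqrt V$ arise according as $D$ is zero, of first order, or of second order just to the left of $\lambda$. Two explicit monotone policies attain these orders.

We have not revisited the other topics of [1]. These include the structure of order-optimal policies, correlated inputs, the rate of convergence in Case 1 for slotted queues, and the coding problems of Chapter 6.

## Appendix A. Admissibility of $\gamma_r$ and proof of (6)

We use two textbook facts about a $\varphi$-irreducible chain with kernel $K$ and a finite function $U\ge0$ [12, Theorems 11.3.4 and 14.3.7].

- **F1.** If $KU\le U-1+b\mathbb I_C$ for a constant $b$ and a small set $C$ on which $U$ is bounded, then the chain is positive Harris recurrent.
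- **F2.** If the chain is positive Harris recurrent with stationary law $\pi$, and $KU\le U-f_1+f_2$ for finite $f_1,f_2\ge0$, then $\pi(f_1)\le\pi(f_2)$.

**Measurability.** In the R-model, Jensen's inequality lets us take $T$ to be a function of $H$. The lexicographically least minimizer of (1) among such functions depends measurably on the rate, so $\gamma_r$ is well defined.

**Property G2.** In discrete time the law of $T$ is the same for all $q\in[0,B]$, so $\bar s(q)=\mathbb E\min(q,T)$ is non-decreasing there. For $q\ge B$ we have $\bar s(q)=r(q)$. In the M/M/1 model G2 is immediate.

**Irreducibility and aperiodicity.** The uniformized M/M/1 chain has positive birth and death probabilities and a loop at $0$. It is therefore irreducible and aperiodic, and finite sets are small.

In discrete time, fix $A_{min}<a_1<a_2<r(0)$. From every state, $\Pr\{T\ge a_2\}\ge(r(0)-a_2)/B>0$. The event $\{A\le a_1\}$ is independent of $T$ and has positive probability. When both events occur,
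$$
Q'\le\max(Q-(a_2-a_1),\,a_1).
$$
So from any bounded set, the chain is in $[0,a_1]$ after a fixed number of steps with probability bounded away from zero.

From $[0,a_1]$, the event $\{T\ge a_2\}$ empties the queue, and the next state then has the law of $A$. Thus the chain is irreducible with respect to that law, and bounded sets are small. The chain is aperiodic because that law charges $[0,a_1]$.

In the I-model, taking $a_1<1$ shows that $0$ is reachable from every state. Each step $q\to q+1$ is also possible, because $A$ can equal $S+1$. Hence all states communicate.

**Recurrence and (6).** For large $q$, $r(q)-\lambda$ is bounded below by a positive constant. So (8) and F1, with $U(q)=q^2$, give positive Harris recurrence. Now apply F2 to (8) with
$$
f_1(q)=2q(r(q)-\lambda)^+,\qquad f_2(q)=2B^2+2q(\lambda-r(q))^+ .
$$
The function $f_2$ is bounded, so $\pi(f_1)<\infty$ and hence $\overline Q<\infty$. The inequality $\pi(f_1)\le\pi(f_2)$ is (6). ∎
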